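\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,stmaryrd}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\D}{\overleftarrow{\mathbf D}}
\newcommand{\R}{\mathsf R}
\newcommand{\dual}{\mathsf R^{\bot}}
\newcommand{\pair}[1]{\langle #1\rangle}
\newcommand{\es}[2]{[#1:=#2]}
\newcommand{\num}[1]{\underline{#1}}
\newcommand{\seq}[1]{\mathbf{#1}}
\newcommand{\zero}{\underline{\mathbf 0}}
\newcommand{\sem}[1]{\llbracket #1\rrbracket}
\newcommand{\bp}{\mathbf{bp}}
\newcommand{\pl}{\mathbf{pl}}
\newcommand{\wi}{\mathbf{wr}}
\newcommand{\link}{\mathbin{\triangleleft}}
\newcommand{\rl}[1]{\textup{(\textsf{#1})}}
\newcommand{\inputs}{\es{\bar{\seq x}}{\hat{\seq x}}}

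\title{Backpropagation with Linear Negation\\ by a Single Derived Rule}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Backpropagation finds the gradient of a computational graph at a cost proportional to its size. Brunel, Mazza and Pagani lifted it to the simply typed $\lambda$-calculus by a compositional transformation. Their main theorem says that if a program evaluates to a graph $G$ in $m$ steps, then its transform evaluates to the backpropagation graph of $G$ in $O(m+|G|)$ steps. In this paper, we give a simpler proof. Once its variables are expanded, the transform of $G$ is a tree of small blocks joined by one connective, and one derived rule removes that connective without duplicating code. The cost bound then follows by counting, and the correctness of the gradient from one use of the chain rule. The published statement needs three syntactic amendments, on which its original proof also relies. We make them explicit and prove the theorem so amended.
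\end{abstract}

\section{Introduction}\label{sect:intro}

Reverse mode automatic differentiation, or \emph{backpropagation}, returns all partial derivatives of a function $\mathbb R^n\to\mathbb R$ for a constant multiple of the price of evaluating it. It classically applies to \emph{computational graphs}, that is, to arithmetic expressions with sharing. Functional programs build such graphs at run time, and one would like to differentiate these programs piece by piece without losing the cost guarantee.

Brunel, Mazza and Pagani~\cite{BMP} do so with a transformation $\D$ which pairs every real number $x$ with a linear function $x^*$, its \emph{backpropagator}. Efficiency comes from \emph{linear factoring}, the rule $x^*t+x^*u\to x^*(t+u)$. Their main result~\cite[Theorem~5.6]{BMP} is that, whenever a program $t$ reduces in $m$ steps to a graph $G$, the program $\D(t)$ reduces in $O(m+|G|)$ steps to $\bp(G)$, the graph produced by classical backpropagation. The gradient is then obtained within the same bound~\cite[Corollary~5.7]{BMP}.

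The original proof is an induction on $G$. It carries an environment of explicit substitutions, duplicates it on the way down, and makes separate rewriting computations for function symbols, sums and \texttt{let}. The corollary takes two more inductions, one bounding the size of $\bp(G)$ and one evaluating it step by step.

This paper reproves both results (Theorem~\ref{th:main} and Corollary~\ref{cor:gradient}) by disposing of the environment first. The three constructs then become instances of one operation, which we call \emph{plugging}. As a result:
\begin{enumerate}
\item one rewriting computation (Lemma~\ref{lem:plug}) serves for all three;
\item since plugging duplicates nothing, the number of steps, factorings included, and the size of the result are read off the initial term;
\item correctness has to be checked for plugging alone, where it is the chain rule.
\end{enumerate}

We keep the hypotheses, the transformation, the rewriting rules and the bound of~\cite{BMP}. Taken to the letter, however, the published statement is false, and we amend it in three places.
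\begin{description}
\item[(A1)] Sums of calls to backpropagators are taken modulo associativity, commutativity and neutrality of zero. The original proof does this tacitly.
\item[(A2)] Structural equivalence may be used between steps, as it already is in the hypothesis. The original proof does so too, and then moves it to the end by a postponement property, which fails.
\item[(A3)] The term reached is $\bp(G)$ with some subterms given a name which is used once, as in $(x^*b)\es be$ for $x^*e$. Both terms describe the same graph. The original proof inlines these names, but no rule permits it.
\end{description}

\paragraph{Related work.}
The closest work is~\cite{BMP} itself, whose proof is the only one we know of this theorem. We assume none of its lemmas, but we owe it the following ingredients:
\begin{enumerate}
\item the passage from programs to graphs by simulation (our Lemma~\ref{lem:sim}) is its Lemma~5.4;
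\item plugging is the \texttt{let} clause of its definition of $\bp$, and the rewriting steps of our Lemmas~\ref{lem:wire} and~\ref{lem:plug} appear, interleaved, in the \texttt{let} case of its Lemma~5.5.
\end{enumerate}
Our contribution is to separate those two lemmas, and to observe that the second then covers every construct and yields the cost analysis.

Backpropagators come from Pearlmutter and Siskind~\cite{PS}. Correctness without a cost bound has short proofs by logical relations~\cite{HSV,NV}, and was extended to PCF, almost everywhere, in~\cite{MP}. Krawiec et al.~\cite{Krawiec} and Smeding and V\'ak\'ar~\cite{SV} obtain the right cost under ordinary evaluation, for different transformations which generate identifiers at run time. The view of linear factoring as distributivity, which we use in Proposition~\ref{prop:sound}, is found in~\cite{SV,Radul}.

\paragraph{Contents of the paper.}
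Sect.~\ref{sect:approach} shows the idea on an example, and Sect.~\ref{sect:calculus} recalls the calculus. The proof occupies Sect.~\ref{sect:proof}. Sect.~\ref{sect:examples} gives the examples behind (A1)--(A3), and Sect.~\ref{sect:concl} comments on the cost model.

\section{The Approach: Plugging Blocks}\label{sect:approach}

The graph \texttt{let} $z=f(x)$ \texttt{in} $z+z$ has a part that consumes $z$ and a part that produces it. Each part has a value and a backpropagator. Let us bind the pair $\pair{z,z^*}$ of the consumer to the producer:
\begin{align*}
&\pair{z+z,\ \lambda a.z^*(a+a)}\,\es{\pair{z,z^*}}{\pair{f(x),\ \lambda b.x^*(f'(x)\cdot b)}}\\
\to^4\ &\pair{z+z,\ \lambda a.(x^*(f'(x)\cdot b))\es b{a+a}}\,\es z{f(x)}.
\end{align*}
The four steps split the pair, substitute for $z^*$, discard its binding and apply the function. The consumer calls $z^*$ only once, so the code of the producer has just been moved. Its forward half now lies outside the pair and its backward half under $\lambda a$.

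We call a term of this shape a \emph{block} if it calls each backpropagator at most once. Had both parts called $x^*$, one factoring step would have made the result a block again. The same computation may therefore be repeated throughout a graph.

\section{The Calculus}\label{sect:calculus}

\paragraph{Terms and types.}
We recall the linear substitution calculus of~\cite[Sect.~4]{BMP}. Fix $d\geq1$. Types are built with $\times$ and $\to$ from $\R$, the real numbers, and $\dual$, the linear maps from $\R$ to $\R^d$. A variable carries a type and is either \emph{exponential} or \emph{linear}. The letters $a,b,c$ denote linear variables, which all have type $\R$. Values and terms are
\begin{align*}
v&::=x\mid\num r\mid\lambda x.t\mid\pair{v,v'},&
t,u&::=v\mid tu\mid\pair{t,u}\mid t\es pu\mid t+u\mid f(t_1,\dots,t_k).
\end{align*}
Here $r\in\mathbb R$, the \emph{pattern} $p$ is a variable or a pair of exponential variables, and $f$ ranges over finitely many function symbols, including multiplication. The term $t\es pu$ means \texttt{let} $p=u$ \texttt{in} $t$, and we call $\es pu$ a \emph{binding}. Terms are simply typed, with sums at the types $\R^e$. Moreover $\lambda a.t:\dual$ if $t:\R^d$, and $tu:\R^d$ if $t:\dual$ and $u:\R$.\footnote{In~\cite{BMP} there is also a judgment certifying that one variable is used linearly. We do not impose it. The right-hand side of the original theorem may use several linear variables in one sum, so it already falls outside that judgment.}

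We write $\zero$ for the zero tuple of $\R^d$, and $|t|$ for the number of nodes in the syntax tree of $t$. Bound variables are kept distinct from each other and from free ones. Constants hidden in $O(\cdot)$ depend only on the largest arity.

A \emph{source term} mentions neither $\dual$ nor linear variables, and its sums have type $\R$, these being the only sums that $\D$ translates. Its function symbols belong to a fixed subset $\mathcal F$. Every $f\in\mathcal F$ of arity $k$ comes with symbols $\partial_1f,\dots,\partial_kf$ of arity $k$.

\paragraph{Rewriting rules.}
The letters $\alpha,\beta,\gamma,\delta$ denote lists of bindings, and $\mathsf C$ a context with one hole. The rules and axioms of Table~\ref{tab:rules} apply in any context. The axioms are stated for patterns, as~\cite[Lemma~5.4]{BMP} requires, and we display only the instance of \rl{fac} that we need.

\begin{table}[t]
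\small
\[
\begin{array}{lrcll}
\multicolumn{5}{l}{\text{\emph{$\beta$-rules}}}\\
\rl{app}&(\lambda x.t)\alpha\,u&\to&t\es xu\alpha\\
\rl{pair}&s\es{\pair{x,y}}{\pair{t,u}\alpha}&\to&s\es xt\es yu\alpha\\
\rl{sub}&\mathsf C\{x\}\es x{v\alpha}&\to&\mathsf C\{v\}\es xv\alpha&x\text{ exponential}\\
\rl{gc}&t\es x{v\alpha}&\to&t\alpha&x\text{ exponential, not free in }t\\
\rl{lin}&t\es a{v\alpha}&\to&t\{v/a\}\alpha\\
\rl{num}&\num r\alpha\diamond\num q\beta&\to&\num{r\diamond q}\,\alpha\beta&\diamond\in\{+,\cdot\}\\
\rl{vec}&\pair{t,t'}\alpha+\pair{u,u'}\beta&\to&\pair{t+u,t'+u'}\alpha\beta\\[4pt]
\multicolumn{5}{l}{\text{\emph{$\eta$-rules and linear factoring}}}\\
(\eta_\lambda)&t&\to&\lambda y.ty&t\text{ of arrow type or type }\dual\\
(\eta_\times)&t\es x{\pair{u,u'}}&\to&\multicolumn{2}{l}{t\es x{\pair{y,y'}}\es{\pair{y,y'}}{\pair{u,u'}}}\\
\rl{fac}&x^*t+x^*u&\to&x^*(t+u)&x^*\text{ a variable of type }\dual\\[4pt]
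\multicolumn{5}{l}{\text{\emph{Structural equivalence}}}\\
\rl{com}&t\es pu\es{p'}w&\equiv&t\es{p'}w\es pu&p'\text{ not free in }u,\ p\text{ not free in }w\\
\rl{nest}&t\es pu\es{p'}w&\equiv&t\es p{u\es{p'}w}&p'\text{ not free in }t\\
\rl{dup}&t\es xu&\equiv&t_{\{y/x\}}\es xu\es yu&x\text{ exponential}\\
\rl{left}&(s\mathbin\square t)\es pu&\equiv&s\es pu\mathbin\square t&p\text{ not free in }t\\
\rl{right}&(s\mathbin\square t)\es pu&\equiv&s\mathbin\square(t\es pu)&p\text{ not free in }s
\end{array}
\]
\caption{Rules and axioms. New variables are fresh. The symbol $\square$ is application, pairing, sum or product, and $t_{\{y/x\}}$ is $t$ with zero or more occurrences of $x$ renamed to $y$.}
\label{tab:rules}
\end{table}

An \emph{expression} is a term built from variables of type $\R$ and numerals with $+$ and function symbols. A \emph{call} is a term $z^*H$, where $z^*$ is a variable of type $\dual$ and $H$ is an expression. A \emph{bunch} is a sum of calls and copies of $\zero$. On source terms, $\equiv$ is generated by the axioms of the table. In transformed programs, following (A1), it also identifies bunches with the same multiset of calls. Following (A2), we write $t\Rightarrow^ku$ if $t$ rewrites to $u$ in \emph{at most} $k$ steps, interleaved with $\equiv$.

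Rule \rl{gc} discards one value at a time. The next lemma discards any amount of dead code.

\begin{lemma}[erasure]\label{lem:erase}
Let $K:\dual$, and let $w$ be $K$ or $\pair{v,K}$. If $x$ is not free in $s$, and $\delta$ binds no free variable of $s$ or $w$, then $s\es xw\delta\Rightarrow^2s$.
\end{lemma}
\begin{proof}
Push $\delta$ onto $K$ by \rl{nest} and \rl{right}, and expand $K\delta$ to $\lambda c.(K\delta)c$. Now $x$ is bound to a value, so \rl{gc} applies.
\end{proof}

\paragraph{Denotational semantics.}
A source term $t$ has its usual set-theoretic meaning $\sem t$, a binding being read as a substitution. Under this reading the two sides of each $\beta$-rule and of each axiom are equal. For the statements about gradients we assume, as in~\cite{BMP}, that $\sem f$ is differentiable and $\sem{\partial_if}=\partial_i\sem f$ for $f\in\mathcal F$, and that a function symbol applied to numerals evaluates in one step.

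\section{The Transformation and Its Analysis}\label{sect:proof}

To every exponential variable $z$ of type $\R$ we attach a variable $z^*$ of type $\dual$. We set
\begin{align*}
\hat z&:=\pair{z,\ \lambda a.z^*a},&
N_+&:=\pair{y_1+y_2,\ \lambda a.y_1^*a+y_2^*a},\\
Z&:=\lambda a.\zero,&
N_f&:=\pair{f(\seq y),\ \lambda a.\textstyle\sum_{i=1}^ky_i^*(\partial_if(\seq y)\cdot a)},
\end{align*}
where $\seq y=y_1,\dots,y_k$ are fresh at each use. We also abbreviate
\[
t\link_zu:=t\es{\pair{z,z^*}}u,
\]
associating to the left. Let $\varphi$ range over $\mathcal F\cup\{+\}$. The transformation of~\cite[Table~3]{BMP} replaces $\R$ by $\R\times\dual$ in types, and each variable $x$ by a variable $\bar x$ of the transformed type. It commutes with abstraction, application, pairing and binding. Its remaining clauses are
\[
\D(\num r):=\pair{\num r,Z},\qquad
\D(\varphi(t_1,\dots,t_k)):=N_\varphi\link_{y_1}\D(t_1)\cdots\link_{y_k}\D(t_k).
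\]

\subsection{Blocks and Computational Graphs}

Computational graphs are represented by \emph{ground terms}, the source terms generated by
\[
F,G::=x\mid\num r\mid F\es zG\mid\varphi(G_1,\dots,G_k)\qquad(x,z\text{ of type }\R).
\]

\begin{definition}\label{def:block}
A \emph{block} is a term $\pair{P,\lambda a.S\alpha}\beta$, where $P$ is an expression, $\alpha$ and $\beta$ bind variables to expressions, and $S$ is a bunch calling each variable at most once. For two such bunches, $S\oplus S'$ is $S+S'$ with any two calls $x^*H$ in $S$ and $x^*H'$ in $S'$ merged into $x^*(H+H')$.

Let $B=\pair{P,\lambda a.S\alpha}\beta$ and $B'=\pair{P',\lambda b.S'\alpha'}\beta'$ be blocks, with $z,z^*$ not free in $B'$. \emph{Plugging} $B'$ into $B$ at $z$ gives the block
\[
B\circ_zB':=\begin{cases}
\pair{P,\ \lambda a.S\alpha}\,\beta\es z{P'}\beta'&\text{if $S$ does not call $z^*$,}\\
\pair{P,\ \lambda a.(S_0\oplus S')\alpha'\es bH\alpha}\,\beta\es z{P'}\beta'&\text{if }S\equiv S_0+z^*H.
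\end{cases}
\]
\end{definition}

Symbolic backpropagation is defined in~\cite[Def.~5.1]{BMP} as a term $\pair{G_0,\pair{G_1,\dots,G_n}\alpha}\beta$, with one entry $G_j$ for each input $x_j$. It enters the main theorem as the block
\begin{equation}\label{eq:tagged}
\pair{G_0,\ \lambda a.(\textstyle\sum_{j\in J}x_j^*G_j)\alpha}\beta,\qquad J=\{j\geq1\mid G_j\neq\num0\},
\end{equation}
whose backward variables are linear. We write $\bp(G)$ for this block. Transcribed clause by clause, the definition reads
\begin{gather*}
\bp(x)=\hat x,\qquad\bp(\num r)=\pair{\num r,Z},\qquad\bp(F\es zG)=\bp(F)\circ_z\bp(G),\\
\bp(f(\seq z))=\pair{f(\seq z),\ \lambda a.\textstyle\bigoplus_iz_i^*(\partial_if(\seq z)\cdot a)},\\
\bp(F_1+F_2)=\pair{P_1+P_2,\ \lambda a.(S_1\oplus S_2)\alpha_1\alpha_2}\beta_1\beta_2,
\end{gather*}
where $\seq z$ is a list of variables, possibly with repetitions, and $\bp(F_i)=\pair{P_i,\lambda a.S_i\alpha_i}\beta_i$. If the $F_i$ are not all variables, $\bp$ treats $f(F_1,\dots,F_k)$ as $f(\seq y)\es{y_1}{F_1}\cdots\es{y_k}{F_k}$. Note that $\bp(f(\seq y))=N_f$.

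We shall work with a block $\pl(G)$ built by plugging alone:
\begin{equation}\label{eq:pl}
\begin{gathered}
\pl(x):=\hat x,\qquad\pl(\num r):=\pair{\num r,Z},\qquad\pl(F\es zG):=\pl(F)\circ_z\pl(G),\\
\pl(\varphi(G_1,\dots,G_k)):=N_\varphi\circ_{y_1}\pl(G_1)\cdots\circ_{y_k}\pl(G_k).
\end{gathered}
\end{equation}
It differs from $\bp(G)$ only by trivial bindings. To \emph{inline} a binding $\es we$ of a block is to delete it and replace $w$ by $e$. The binding is an \emph{alias} if $e$ is a variable. It is a \emph{name} if $w$ occurs exactly once, with no $\lambda$ between the binding and the occurrence. We write $B\trianglerighteq B'$ if $B'$ is obtained from $B$ by inlining names and applying \rl{com}. This is the relation meant in (A3).

\begin{lemma}\label{lem:bp}
For every ground term $G$ there is a block $B$ with $\pl(G)\Rightarrow^{O(|G|)}B\trianglerighteq\bp(G)$.
\end{lemma}
\begin{proof}
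The clauses of $\pl$ and $\bp$ agree except on $f(\seq z)$ and on sums. There, writing $H_i=\partial_if(\seq y)\cdot a$ and $B_i=\pair{P_i,\lambda b_i.S_i\alpha_i}\beta_i$, Definition~\ref{def:block} gives
\begin{align*}
N_f\circ_{y_1}\hat z_1\cdots\circ_{y_k}\hat z_k
&=\pair{f(\seq y),\ \lambda a.(\textstyle\bigoplus_iz_i^*b_i)\es{b_k}{H_k}\cdots\es{b_1}{H_1}}\es{\seq y}{\seq z},\\
N_+\circ_{y_1}B_1\circ_{y_2}B_2
&=\pair{y_1+y_2,\ \lambda a.(S_1\oplus S_2)\alpha_2\es{b_2}a\alpha_1\es{b_1}a}\\
&\qquad\es{y_1}{P_1}\beta_1\es{y_2}{P_2}\beta_2.
\end{align*}
Inline the aliases $\es{y_i}{z_i}$ and $\es{b_i}a$, inline the names $\es{b_i}{H_i}$ and $\es{y_i}{P_i}$, and exchange $\alpha_2$ with $\alpha_1$. The results are the two clauses of $\bp$.

Plugging moves expressions without inspecting or copying them, and drops a bunch only together with its bindings. So it commutes with these operations and preserves names. By induction, performing them at every such node turns $\pl(G)$ into $\bp(G)$. The aliases point to variables of $G$ or to the parameter of some $N_+$, never to one of the above names, so we may inline them first and call the result $B$. Each of them costs one step \rl{lin}, or at most $k+1$ steps \rl{sub} and one step \rl{gc}.
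\end{proof}

For the next statement, which is needed only in the corollary, read each $z^*$ as a real variable, a call $z^*H$ as a product, and $\zero$ as $0$. For a differentiable function $g$ of real variables $z$, let $\mathrm dg:=\sum_z\partial_zg\cdot z^*$. A block $\pair{P,\lambda a.S\alpha}\beta$ \emph{represents} $g$ if $\sem{P\beta}=g$ and $\sem{S\alpha\beta}=a\cdot\mathrm dg$ for all values of the variables.

\begin{proposition}\label{prop:sound}
The block $\pl(G)$ represents $\sem G$.
\end{proposition}
\begin{proof}
The blocks $\hat x$, $\pair{\num r,Z}$ and $N_\varphi$ represent $x$, $r$ and $\sem{\varphi(\seq y)}$. Suppose that $B$ represents $g$ and $B'$ represents $h$. In $B\circ_zB'$ the variable $z$ takes the value $h$, and the call $z^*H$, if present, gives way to $S'\alpha'\es bH$, whose value is $\sem H\cdot\mathrm dh$. By distributivity, $\oplus$ has the same value as $+$. So the two functions of $B\circ_zB'$ are $g$ and $a\cdot\mathrm dg$ evaluated at $z=h$, $z^*=\mathrm dh$. By the chain rule, $B\circ_zB'$ represents $g\{h/z\}$, and the claim follows from~\eqref{eq:pl}.
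\end{proof}

\subsection{From Higher-Order Programs to Blocks}

Let the \emph{wiring} $\wi(G)$ be the term defined by the clauses~\eqref{eq:pl} with $\link$ in place of $\circ$. The three lemmas below give the three stages of the reduction
\[
\D(t)\inputs\ \Rightarrow^*\ \D(G)\inputs\ \Rightarrow^*\ \wi(G)\ \Rightarrow^*\ \pl(G),
\]
where $\inputs$ abbreviates $\es{\bar x_1}{\hat x_1}\cdots\es{\bar x_n}{\hat x_n}$.

\begin{lemma}[simulation]\label{lem:sim}
Let $t$ be a source term. If $t\equiv u$ then $\D(t)\equiv\D(u)$. If $t\to u$ by a $\beta$-rule then $\D(t)\Rightarrow^{20}\D(u)$.
\end{lemma}
\begin{proof}
The map $\D$ uses each subterm exactly once. It preserves values, lists of bindings, one-hole contexts and, up to bars, free variables. Hence it sends each instance of \rl{app}, \rl{pair}, \rl{sub}, \rl{gc} or an axiom to an instance of the same. The exceptions are \rl{left} and \rl{right} for sums and products, whose images follow from \rl{com} and \rl{nest}. Rules \rl{lin} and \rl{vec} do not apply to source terms.

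There remains \rl{num}, where we may float $\alpha$ and $\beta$ out by $\equiv$. Let $s=r\diamond q$. In $\D(\num r\diamond\num q)$, split both pairs, substitute the four values, apply both copies of $Z$, compute $\num s$, and collect the bindings of $y_1,y_2,y_2^*$. This takes at most $2+8+2+1+3=16$ steps. Since $\zero+\zero\equiv\zero$, it leaves $\pair{\num s,\lambda a.\zero\delta}\es{y_1^*}Z$, where $\delta$ binds the two arguments of $Z$. Then, by $(\eta_\lambda)$, \rl{app} and Lemma~\ref{lem:erase},
\begin{align*}
\pair{\num s,\lambda a.\zero\delta}\es{y_1^*}Z
&\equiv\pair{\num s,(\lambda a.\zero\delta)\es{y_1^*}Z}\\
&\Rightarrow^2\pair{\num s,\lambda c.\zero\es{y_1^*}Z\delta\es ac}
\Rightarrow^2\pair{\num s,\lambda c.\zero}=\D(\num s).\qedhere
\end{align*}
\end{proof}

\begin{lemma}[wiring]\label{lem:wire}
If the free variables of the ground term $G$ are among $\seq x$, then $\D(G)\inputs\Rightarrow^{3|G|+2}\wi(G)$.
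\end{lemma}
\begin{proof}
Let $G^\bullet$ be $\D(G)$ with every free variable $\bar z$ replaced by the value $\hat z$. We reach $G^\bullet$ by one step \rl{sub} per free occurrence, followed by Lemma~\ref{lem:erase} if $\seq x$ is not empty.

We show by induction that $G^\bullet$ reduces to $\wi(G)$ with one step per bound occurrence and three per binding of $G$. The two terms obey the same clauses except when $G=F\es z{F'}$. In that case $G^\bullet=s\es{\bar z}{(F')^\bullet}$, where $s\{\hat z/\bar z\}=F^\bullet$. Reduce $(F')^\bullet$ to $\wi(F')$. Like every wiring, this is a pair $\pi$ followed by a list of bindings $\gamma$. By \rl{nest}, $(\eta_\times)$ and $(\eta_\lambda)$,
\[
s\es{\bar z}{\pi\gamma}\equiv s\es{\bar z}\pi\gamma
\Rightarrow^2s\es{\bar z}{\hat z}\es{\pair{z,z^*}}\pi\gamma
\equiv s\es{\bar z}{\hat z}\link_z\wi(F').
\]
Now substitute $\hat z$ for each occurrence of $\bar z$, collect its binding, and reduce $F^\bullet$ to $\wi(F)$.
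\end{proof}

\begin{lemma}[plugging]\label{lem:plug}
For blocks as in Definition~\ref{def:block}, $B\link_zB'$ reduces to $B\circ_zB'$ by at most four $\beta$-steps, followed by factorings. Moreover $\wi(G)\Rightarrow^{6|G|}\pl(G)$ and $|\pl(G)|=O(|G|)$.
\end{lemma}
\begin{proof}
Rule \rl{pair} gives $B\es z{P'}\es{z^*}{\lambda b.S'\alpha'}\beta'$. If $S$ does not call $z^*$, we finish by \rl{gc}. Otherwise $z^*$ occurs exactly once, and \rl{sub}, \rl{gc} and \rl{app} give
\[
\pair{P,\ \lambda a.(S_0+S'\alpha'\es bH)\alpha}\,\beta\es z{P'}\beta'.
\]
Float $\alpha'\es bH$ out of the sum, and factor $S_0+S'$ into $S_0\oplus S'$.

Applied from the leaves upwards, this turns $\wi(G)$ into $\pl(G)$. The term $\wi(G)$ has at most $|G|$ connectives $\link$, one for each argument and each binding of $G$. They account for at most $4|G|$ $\beta$-steps. It has at most $2|G|$ calls, one for each argument and each variable occurrence. Every factoring removes a call, and the $\beta$-steps of a plugging, taken together, add none. So there are at most $2|G|$ factorings. Finally, $|\wi(G)|=O(|G|)$ and $|B\circ_zB'|\leq|B|+|B'|+O(1)$, which gives the size bound.
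\end{proof}

Applying Lemma~\ref{lem:sim} to each step of the source reduction, and then Lemmas~\ref{lem:wire}, \ref{lem:plug} and~\ref{lem:bp}, we obtain the main theorem.

\begin{theorem}\label{th:main}
Let $t$ be a source term of type $\R$ whose free variables $\seq x=x_1,\dots,x_n$ have type $\R$. Let $G$ be any ground term reached from $t$ by $m$ $\beta$-steps interleaved with $\equiv$. Then, for some block $B$,
\[
\D(t)\inputs\ \Rightarrow^{20m+9|G|+2}\ \pl(G)\ \Rightarrow^{O(|G|)}\ B\ \trianglerighteq\ 
\pair{G_0,\ \lambda a.(\textstyle\sum_{j\in J}x_j^*G_j)\alpha}\beta,
\]
where the last term is $\bp(G)$, as in~\eqref{eq:tagged}.
\end{theorem}

\begin{corollary}\label{cor:gradient}
Let also $\seq r\in\mathbb R^n$ and $g_i:=\partial_i\sem t(\seq r)$. Then $g_i=0$ for $i\notin J$, and
\[
(z^*\num1)\es{\pair{z,z^*}}{\D(t)\inputs}\es{\seq x}{\num{\seq r}}\ \Rightarrow^{O(m+|G|)}\ \sum_{j\in J}x_j^*\num{g_j}.
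\]
\end{corollary}
\begin{proof}
Reduce $\D(t)\inputs$ to $\pl(G)=\pair{P,\lambda a.S\alpha}\beta$, which calls the same variables as $\bp(G)$. Split $\es{\seq x}{\num{\seq r}}$ into $\gamma$, binding the inputs that occur in $G$, and $\delta$, binding the others. Apply \rl{pair} and \rl{sub}, erase $\delta$ and the binding of $z^*$ by \rl{com} and Lemma~\ref{lem:erase}, and apply \rl{app}. This leaves
\[
S\alpha\es a{\num1}\es zP\beta\gamma,
\]
a term of size $O(|G|)$ whose only free variables are starred.

Its outermost binding holds a closed expression. Evaluate it, substitute the numeral, remove the binding, and repeat. Then evaluate the arguments of the calls. Every step removes an operation, a variable occurrence or a binding, and creates none. So we reach some $\sum_{j\in J}x_j^*\num{q_j}$ in $O(|G|)$ steps. These steps preserve the real value of the term. By Proposition~\ref{prop:sound} and $\sem G=\sem t$, we have $\sum_{j\in J}x_j^*q_j=\sum_{i=1}^nx_i^*g_i$ for all real $x_1^*,\dots,x_n^*$. Comparing coefficients concludes the proof.
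\end{proof}

\section{Three Examples: The Amendments}\label{sect:examples}

\paragraph{Bunches (A1).}
The graph $(x+y)+x$ gives rise to the sum $(x^*a+y^*a)+x^*a$, which contains no factoring redex until it is rearranged. Likewise $x+\num3$ gives rise to $x^*a+\zero$, where $\bp$ has $x^*a$. The proof of~\cite[Lemma~5.5]{BMP} simplifies both.

\paragraph{Postponement (A2).}
Let $u:=(\lambda w.w)x$ and $t:=y_1\es{y_1}u\cdots\es{y_N}u$. By \rl{dup}, we have $t\equiv y_1\es{y_1}u$, which reduces in one step to the ground term $G=y_1\es{y_1}{w\es wx}$. Thus $m+|G|$ does not depend on $N$.

Consider now the $N$ applications $\D(u)$ in $\D(t)\inputs$. Every subterm containing one of them has type $\R\times\dual$, and the rewriting rules preserve this property. So these applications never lie under a $\lambda$, hence never in a value, and each can disappear only by its own step \rl{app}. No term equivalent to a block contains an application of that type. With $\equiv$ allowed only at the end, at least $N$ steps are therefore needed. The same $t$ refutes the postponement property~\cite[Prop.~4.3]{BMP}.

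\paragraph{Names (A3).}
Let $t=G=\sin(x)$. In $\D(t)\es{\bar x}{\hat x}$, the only occurrence of $x^*$ is applied to a variable. The rules substitute only values for variables, and a value of type $\R$ is a variable or a numeral. Hence in every reduct, bindings aside, the argument of each $x^*$ is a sum of variables and numerals. The call $x^*(\partial_1{\sin}(x)\cdot a)$ of $\bp(G)$ is never reached, even modulo $\equiv$. Theorem~\ref{th:main} reaches $(x^*b)\es b{\partial_1{\sin}(x)\cdot a}$.

\section{Conclusion and Perspectives}\label{sect:concl}

\paragraph{On sharing.}
Read from right to left, \rl{dup} merges equal subterms at no charge, so (A2) could in principle conceal work. Our reduction uses \rl{dup} only in Lemma~\ref{lem:sim}, to mirror its uses in the hypothesis. Everywhere else, $\equiv$ just moves bindings and rearranges bunches.

\paragraph{On the cost model.}
As in~\cite{BMP}, we count rewriting steps and do not charge for finding them. In particular, an implementation of plugging would have to locate the calls common to two bunches. The identifiers and arrays of~\cite{Krawiec,SV} address this problem, by changing the transformation.

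\end{document}
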